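# A short geometric proof of acceleration and convergence for optimized row projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scolnik, Echebest, Guardarucci and Vacchino proposed an optimal block projection algorithm for compatible linear systems, together with an accelerated variant. They proved that both converge. They also proved that, after the first iteration and until a solution is reached, the accelerated step reduces the error strictly more than the unaccelerated step from the same point. We derive both theorems, in exact arithmetic, from one orthogonality lemma. Two consecutive accelerated steps are the legs of a right triangle, and the unaccelerated step is its altitude. This gives the strict inequality and the exact size of the gain, with no rank hypotheses on the blocks.

**Keywords:** Projected aggregate methods, block row projections, acceleration.

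**AMS(MOS) subject classification.** 65F10

## 1 Introduction.

Let $A^tx=b$, $A\in\mathbb R^{n\times m}$, be a compatible linear system whose equations are divided into blocks. The projected aggregate methods of Householder and Bauer [3], developed for parallel computation by García-Palomares [1], project each iterate onto a hyperplane formed by combining equations.

Scolnik, Echebest, Guardarucci and Vacchino [8] combine the block projection directions so as to come as close as possible to a solution. This is their algorithm ALG1. In ALG2 the directions are first made orthogonal to the preceding step. Their main result has two parts: the step of ALG2 is strictly better than that of ALG1 ([8], Theorem 2.2), and both algorithms converge ([8], Theorem 2.4).

Their proof of the first part, the only one known to us, uses nine lemmas and an intermediate theorem. It introduces a third method based on a line search, compares it with ALG1 through formulas for the optimal weights, and verifies two auxiliary conditions by induction. The second part then follows from a theorem of Gubin, Polyak and Raik [2] on Fejér-monotone sequences.

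Later work treats related methods with one new direction per iteration. Rieger ([7], Theorem 7) expresses the progress of an affine search through Gram determinants. Zeng, Han, Su and Xie [10] and Lorenz and Winkler [5] obtain linear rates when a momentum term is chosen to minimize the error. For such methods, inclusion of the search spaces shows at once that momentum does no harm in a single step. Strict improvement needs a further reason: Knyazev and Lashuk [4] show that conjugate gradients with a variable preconditioner may gain nothing over steepest descent.

Here the reason is the symmetry of the block projectors, which makes the current directions orthogonal to both the next error and the previous one. A dimension count then identifies the step of ALG1 as the altitude of a right triangle. The argument needs no third method, no computation with weights and no convergence theorem from the literature.

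Several ingredients have precedents. Lemma 2.1 below contains conditions (C1) and (C2) of [8] in another form, and its use of symmetry is customary in the theory of conjugate gradients. For a single gradient direction, the collinearity behind our triangle is that of the method of parallel tangents [9]. As we recall, analogues of identity (2.3) and bound (3.2) occur in Ovtchinnikov's analysis of conjugate gradient eigensolvers [6]. The convergence argument is the standard comparison with a gradient step (cf. [4]), and we claim no novelty for it. Our contribution is to show that the triangle persists when all the block weights are optimized afresh at every iteration, and that it proves the acceleration theorem.

Section 2 defines the algorithms and contains the whole proof. Section 3 gives two consequences.

## 2 The Two Algorithms: Orthogonality and Main Results.

We assume only that $A\neq0$, that $A^tx=b$ has a solution $x^*$, and that the arithmetic is exact. We write $\langle u,z\rangle=u^tz$, $\|\cdot\|$ for the Euclidean norm, $R(M)$ for the range of a matrix $M$, and $P_S$ for the orthogonal projector onto a subspace $S$.

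Let $A=[A_1,\ldots,A_q]$ be any partition, with $b$ divided accordingly, and put $\Pi_i=P_{R(A_i)}$. The solutions of $A_i^tx=b_i$ form the set $L_i=x^*+R(A_i)^\perp$. If $e^k=x^*-x^k$ is the error at $x^k$, the direction from $x^k$ to its projection onto $L_i$ is therefore $d_i^k=\Pi_ie^k$. Define

$$V_k=\operatorname{span}\{d_1^k,\ldots,d_q^k\}.$$

The two algorithms of [8] have the following form.

> **Initialization:** Take any $x^0\in\mathbb R^n$.
>
> **Iterative Step:** In ALG1, and in ALG2 for $k=0$, let $Q_k=I$. In ALG2 for $k\ge1$, let $Q_k$ be the orthogonal projector onto $\{s^{k-1}\}^\perp$. Move to the point of $x^k+Q_kV_k$ nearest to $x^*$:
> $$x^{k+1}=x^k+s^k,\qquad s^k=P_{Q_kV_k}\,e^k. \tag{2.1}$$

We omit the stopping test, so the sequence stays constant if it reaches a solution. Since $Q_k$ changes a vector only by a multiple of $s^{k-1}$, we have, with $s^{-1}=0$,

$$s^k\in Q_kV_k\subset V_k+\mathbb R s^{k-1}. \tag{2.2}$$

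Hence all search spaces lie in $R(A)$. Two solutions differ by a vector orthogonal to $R(A)$, so the iterates do not depend on the choice of $x^*$.

**Lemma 2.1** *In both algorithms, for every $k\ge0$,*

*(i) $e^{k+1}\perp s^k$, and hence $\|e^{k+1}\|^2=\|e^k\|^2-\|s^k\|^2$;*

*(ii) $e^{k+1}\perp V_k$ and $e^k\perp V_{k+1}$.*

**Proof.** By (2.1), $e^{k+1}=e^k-s^k$ is orthogonal to $Q_kV_k$. This gives (i) for every $k$.

The projector $Q_k$ fixes $s^k$. It also fixes $e^k$, either because $Q_k=I$ or by (i) at index $k-1$. So it fixes $e^{k+1}$, and for each $i$ the symmetry of $Q_k$ and $\Pi_i$ gives

$$0=\langle e^{k+1},Q_k\Pi_ie^k\rangle=\langle e^{k+1},\Pi_ie^k\rangle=\langle \Pi_ie^{k+1},e^k\rangle .$$

The vanishing of the last two products is (ii). □

**Remark 1.** The step (2.1) is the one computed in Section 2 of [8]. Let the columns of $D$ be a maximal independent family among the vectors $Q_kd_i^k$. Then $s^k=D(D^tD)^{-1}D^te^k$. Since $Q_ke^k=e^k$, we have

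$$\langle Q_kd_i^k,e^k\rangle=\langle \Pi_ie^k,e^k\rangle=\|d_i^k\|^2 ,$$

so the entries of $D^te^k$ are those prescribed there. The same equality shows that $D$ has at least one column unless $x^k$ is a solution, so neither algorithm breaks down.

### 2.1 The accelerated step.

Let $\{x^k\}$ be generated by ALG2. From $x^k$, ALG1 would take the step $d^k=P_{V_k}e^k$. By Pythagoras' theorem, the steps of ALG1 and ALG2 reduce the squared error by

$$\alpha_k^*=\|d^k\|^2\qquad\text{and}\qquad\hat\alpha_k^*=\|s^k\|^2 ,$$

respectively. These are the quantities compared in [8].

**Theorem 2.1** *Let $\{x^k\}$ be generated by ALG2. If $k\ge1$ and $x^k$ is not a solution, then*

$$\|x^{k+1}-x^*\|^2=\|x^k-x^*\|^2-\hat\alpha_k^*,\qquad \hat\alpha_k^*>\alpha_k^*.$$

*More precisely, $\alpha_k^*$, $\hat\alpha_k^*$ and $\hat\alpha_{k-1}^*$ are positive, and*

$$\frac1{\alpha_k^*}=\frac1{\hat\alpha_k^*}+\frac1{\hat\alpha_{k-1}^*}. \tag{2.3}$$

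**Proof.** The first equality is Lemma 2.1(i). Write $v=s^{k-1}$, $s=s^k$, $d=d^k$ and $y=x^k+d$.

The errors at the three points $x^{k-1}$, $y$, $x^{k+1}$ are orthogonal to $V_k$, by Lemma 2.1(ii) and the definition of $d$. The error at $x^k$ is not, because $\langle e^k,d_i^k\rangle=\|d_i^k\|^2>0$ for some $i$. So $x^k$ differs from all three points. As $s\perp v$ by construction, $x^{k-1},x^k,x^{k+1}$ form a nondegenerate triangle with a right angle at $x^k$.

The vectors

$$y-x^{k-1}=v+d\qquad\text{and}\qquad x^{k+1}-x^{k-1}=v+s$$

are differences of those three errors, so they are orthogonal to $V_k$. By (2.2) both lie in $V_k+\mathbb Rv$, where the orthogonal complement of $V_k$ has dimension at most one. Thus $y$ lies on the line of the hypotenuse. Since $d\in V_k$ is perpendicular to that line, $d$ is the altitude from $x^k$.

Computing the area of the triangle in two ways gives

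$$\|d\|^2\,\bigl(\|v\|^2+\|s\|^2\bigr)=\|v\|^2\,\|s\|^2 .$$

This is (2.3), and it implies $\hat\alpha_k^*>\alpha_k^*$. □

**Remark 2.** This contains Theorem 2.2 of [8] in full. The two restrictions are implicit there and cannot be removed: the steps coincide when $k=0$, and both vanish at a solution. As in [8], the comparison is between two steps from the same point.

### 2.2 Convergence.

The symmetric matrix $H=\sum_{i=1}^q\Pi_i$ maps $R(A)$ into itself. It is positive definite there, because $\langle Hz,z\rangle=\sum_i\|\Pi_iz\|^2$ vanishes only if $z\perp R(A)$. Let $0<\lambda\le\Lambda$ be its extreme eigenvalues on $R(A)$, and put

$$T=I-\frac{2}{\Lambda+\lambda}H,\qquad \sigma=\frac{\Lambda-\lambda}{\Lambda+\lambda}<1 .$$

The eigenvalues of $T$ on $R(A)$ lie in $[-\sigma,\sigma]$, so $\|Tz\|\le\sigma\|z\|$ for $z\in R(A)$.

**Theorem 2.2** *For every $x^0$, the sequence generated by ALG1 or ALG2 converges to the solution $x^*$ nearest to $x^0$, and*

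$$\|x^{k+1}-x^*\|\le\sigma\,\|x^k-x^*\|\qquad(k\ge0).$$

**Proof.** For this choice of $x^*$ we have $e^0\in R(A)$. The steps lie in $R(A)$, hence so does every $e^k$. By Lemma 2.1, $e^{k+1}$ is orthogonal to $s^k$ and to $He^k\in V_k$. Therefore

$$\|e^{k+1}\|^2=\langle e^{k+1},e^k\rangle=\langle e^{k+1},Te^k\rangle\le\sigma\,\|e^{k+1}\|\,\|e^k\| .\qquad\square$$

This contains Theorem 2.4 of [8] and completes the proof of their main result.

## 3 Two consequences of the triangle.

The first consequence is that ALG2 need not project the block directions at all. One step of ALG1 followed by an explicit extrapolation gives the same point.

**Corollary 3.1** *Under the hypotheses of Theorem 2.1, the number $\tau_k=1-\|d^k\|^2/\|s^{k-1}\|^2$ lies in $(0,1)$, and*

$$x^{k+1}=x^{k-1}+\frac{1}{\tau_k}\,(x^k+d^k-x^{k-1}),\qquad Q_kd^k=\tau_ks^k. \tag{3.1}$$

**Proof.** By (2.3), $0<\tau_k<1$. The proof of Theorem 2.1 shows that $v+d=\tau(v+s)$ for some $\tau$. It also shows that $d\perp v+d$, so $\langle v,d\rangle=-\|d\|^2$. Taking the inner product of $v+d=\tau(v+s)$ with $v$ gives $\tau=\tau_k$, and hence the first formula. Applying $Q_k$ to the same relation gives the second. □

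**Remark 3.** The auxiliary method of [8] minimizes the error on the line $x^k+\mathbb R\,Q_kd^k$. This line lies in $x^k+Q_kV_k$ and, by (3.1), contains $x^{k+1}$. So the auxiliary method is ALG2 itself, and the inequality between the two in the proof of Theorem 2.2 of [8] is always an equality.

The second consequence improves, for ALG2, the factor $\sigma^2$ that Theorem 2.2 gives for two iterations.

**Corollary 3.2** *Let $\{x^k\}$ be generated by ALG2, and let $x^*$ be the solution nearest to $x^0$. For every $k\ge1$,*

$$\|x^{k+1}-x^*\|\le\frac{\sigma^2}{2-\sigma^2}\,\|x^{k-1}-x^*\|. \tag{3.2}$$

**Proof.** If $x^k$ is a solution, then $e^k\in R(A)\cap R(A)^\perp$, so $e^{k+1}=e^k=0$. Otherwise, let $r_->r>r_+$ be the norms of $e^{k-1},e^k,e^{k+1}$. Since $e^k-Te^k\in V_k$, we have $\|e^k-d^k\|\le\|Te^k\|\le\sigma r$. Together with (2.3), this gives

$$(1-\sigma^2)r^2\le\alpha_k^*=\frac{(r_-^2-r^2)(r^2-r_+^2)}{r_-^2-r_+^2}
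=\frac{r^2(r_--r_+)^2-(r^2-r_-r_+)^2}{r_-^2-r_+^2}\le r^2\,\frac{r_--r_+}{r_-+r_+}.$$

Dividing by $r^2$ and rearranging yields $(2-\sigma^2)r_+\le\sigma^2r_-$. □

**Conclusion:** Both parts of the main result of [8] follow from Lemma 2.1. Orthogonality of the current directions to the next error gives linear convergence. Their orthogonality to the previous error as well makes the step of ALG1 the altitude of a right triangle, and the acceleration theorem says that this altitude is shorter than a leg.
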